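# The Price of Unknown Network Formation in Policy Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the regret guarantees of Viviano (2020) extend when individuals have many neighbors. We consider $n$ independently sampled neighborhoods, fair-coin treatments, bounded outcomes and anonymous interference, with neighbors drawn independently from an unknown distribution that depends on the individual's covariates. The policy class has VC dimension $v\ge2$, and the maximum degree $J$ is at most polynomial in $N=n/v$. The benchmark is the best policy under which every individual's expected share of treated neighbors is within $\kappa/(2\sqrt J)$ of one half. For fixed $\kappa>0$ and $J\ge\log N$, the minimax regret is
$$N^{-1/2}\exp\Big\{(\kappa+o(1))\sqrt{\log N/\log\log N}\Big\}.$$
The root-$n$ rate is thus unattainable, even up to logarithms, although the propensity score is known. For finite policy classes, knowing how the network forms restores it. We also obtain the sharp exponent for smaller degrees and for growing $\kappa=o(\sqrt{\log N})$, and the degree at which consistent targeting becomes impossible.

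*Keywords:* Treatment Choice, Minimax Regret, Spillovers, Homophily.
*JEL Codes:* C14, C31, C44.

## 1 Introduction

How well can an experiment tell us whom to treat when each individual has many neighbors? Viviano (2020) shows that Network Empirical Welfare Maximization (NEWM) has regret of order $\sqrt{v/n}$ under bounded degree and strict overlap. With fair-coin treatments and degree $J$, the rarest exposure has probability $2^{-J-1}$, and the overlap factor in his Theorem 4.2 exceeds $8^J$.

Some loss is inevitable, since such an experiment says little about treating everyone. Many policies are less extreme. If a rule treats half of the population and homophily is mild, the rule and the experiment generate similar distributions of exposures. Experience with independent units suggests that the root-$n$ rate should then survive at any degree. We show that it does not, and we determine by how much it fails.

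The setting is the following. Neighborhoods are sampled independently, treatments are fair coins, and outcomes are bounded. Given an individual's covariates and degree, her neighbors' covariates are independent draws from an unknown distribution. As in Viviano (2020), no smoothness in the covariates is assumed. A parameter $\Lambda\in(0,1]$ limits how far the benchmark policy moves the expected share of treated neighbors from one half, and $\Lambda=1$ gives the usual regret.

We make three contributions, for degrees at most polynomial in $N=n/v$.

(i) For every policy class with $v\ge2$, we find the factor by which the minimax regret exceeds $N^{-1/2}$, up to a logarithm and with the sharp constant in its exponent. This holds when $\Lambda^2J$ is bounded away from zero and is $o(\log N)$.

(ii) We attain this rate by truncating the NEWM weights in a polynomial basis. The new rule can have regret $N^{-1/2+o(1)}$ in models where NEWM with fixed nuisance functions is inconsistent.

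(iii) We show that the loss is polynomial once $\Lambda^2J$ is of order $\log N$, and we locate the threshold for consistency.

Section 2 introduces the model. Section 3 states the minimax results, and Section 4 describes the estimator. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Our starting point is the regret analysis of Kitagawa and Tetenov (2018) and its extension to networks by Viviano (2020), whose numbering we use. The published version (Viviano, 2025) tracks the degree and the overlap constant, and adds a lower bound. Ananth (2026) studies global rules on graphon networks, with bounds that match in the pilot size up to logarithms. Both papers work with lower bounds on the probabilities of the relevant exposures. Our condition instead compares two distributions of exposures. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax estimation under interference when the design can be chosen.

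In contextual bandits with a known target policy, inverse probability weighting is minimax optimal for rich covariates (Wang et al., 2017). Here the distribution of exposures under the target policy is unknown, and each individual reveals one draw from it. Saito and Joachims (2022) use marginal importance weights, and Cortez-Rodriguez et al. (2023) use low-order weights when outcomes are low-order polynomials. The work closest in method is Ma et al. (2021), who apply polynomial approximation and moment matching to an unknown *logging* policy. To our knowledge, neither the rate in Theorem 3.1 nor its attribution to network formation appears in this literature.

We borrow several ideas. Hiding parameters in many covariate cells follows Robins and Ritov (1997). For moment matching, see Cai and Low (2011) and Polyanskiy and Wu (2019), and for Krawtchouk expansions, Roos (2000). The second-moment penalty is in the spirit of Swaminathan and Joachims (2015), and its analysis follows Liang et al. (2015). The consistency threshold has the form found by Chatterjee and Diaconis (2018) for importance sampling with known weights.

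## 2 Set up

### 2.1 Sampling and interference

Individual $i$ has covariates $Z_i=(X_i,U_i)$. Policies use $X_i$, and $U_i\in\mathbb R$ is a further observed covariate. She has treatment $D_i$, outcome $Y_i$, and $L_i$ neighbors with covariates $Z_{ij}$ and treatments $D_{ij}$. All of these are observed. Let $S_i=\sum_jD_{ij}$.

**Assumption 2.1.** The $n$ sampled neighborhoods are i.i.d., and the following hold.

(A) $L_i\le J$. Given $(Z_i,L_i)$, the $Z_{ij}$ are i.i.d. from an unknown distribution $Q(\cdot\mid Z_i,L_i)$.

(B) Given the degree and all covariates, $D_i$ and the $D_{ij}$ are independent Bernoulli$(1/2)$.

(C) $Y_i=r(D_i,S_i,Z_i,L_i,\varepsilon_i)$ for an unknown $r$ with values in $[-1,1]$. Given $(Z_i,L_i)$, the unobservable $\varepsilon_i$ is independent of the treatments and the neighbors' covariates.

The conditional independence in (A) holds in Viviano's Example 3.3 when link shocks are i.i.d. Condition (C) combines his anonymous interference and unconfoundedness conditions. Independent neighborhoods describe a small sample from a large network.

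### 2.2 Welfare and regret

Let $\Pi$ be a class of maps $\pi:\mathcal X\to\{0,1\}$ with VC dimension $v$, where $2\le v\le n$. We take $\Pi$ countable to avoid questions of measurability. Define
$$S_i(\pi)=\sum_j\pi(X_{ij}),\qquad W(\pi)=\mathbb E\big[r(\pi(X_i),S_i(\pi),Z_i,L_i,\varepsilon_i)\big].$$

**Definition 2.1** (Balance). The imbalance of $\pi$ is $\lambda_\pi(z,l)=2Q(\pi(X)=1\mid z,l)-1$. For $\Lambda\in(0,1]$, the policy is $\Lambda$-*balanced* if $|\lambda_\pi(Z_i,L_i)|\le\Lambda$ almost surely.

Every policy is $1$-balanced. A policy that treats half of the population is $\Lambda$-balanced if each $Q(\cdot\mid z,l)$ is within total variation $\Lambda/2$ of the population distribution. Throughout,
$$N=n/v,\qquad \kappa=\Lambda\sqrt J .$$
Given $(Z_i,L_i)$, the likelihood ratio of $S_i(\pi)$ to $S_i$ has second moment $(1+\lambda_\pi^2)^{L_i}$. For a balanced policy this is at most $e^{\kappa^2}$, so bounded $\kappa$ is an overlap condition that does not deteriorate with the degree.

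**Definition 2.2** (Minimax regret). Let
$$\mathcal R=\inf_{\hat\pi}\ \sup_{P,\pi}\ \big\{W(\pi)-\mathbb E[W(\hat\pi)]\big\}.$$
The infimum is over all data-dependent, possibly randomized, choices from $\Pi$. The supremum is over distributions $P$ satisfying Assumption 2.1 and policies $\pi\in\Pi$ that are $\Lambda$-balanced under $P$.

The researcher knows $J$ and $\Lambda$, but not which policies are balanced.

## 3 Minimax regret

### 3.1 The rate

For $\kappa^2<\log N$, define
$$k^*=\frac{\log N}{\log(\kappa^{-2}\log N)},\qquad j^*=\min\{k^*,J/2\},\qquad H=\sqrt{j^*(J-j^*)}\,\log(1+\Lambda).$$

**Theorem 3.1.** *Consider any sequence of problems $(n,\Pi,J,\Lambda)$ with $N\to\infty$, $\log J=O(\log N)$, $\liminf\kappa>0$ and $\kappa^2=o(\log N)$. Then*
$$\tfrac1{84}\,N^{-1/2}e^{(1-o(1))H}\ \le\ \mathcal R\ \le\ O(\log N)\,N^{-1/2}e^{(1+o(1))H}.$$

**Corollary** (Fixed imbalance). *If $\Lambda$ is fixed and $\log\log N\ll J\ll\log N$, then*
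$$\mathcal R=N^{-1/2}(1+\Lambda)^{(1/2+o(1))J}.$$

**Corollary** (Fixed overlap). *If $\kappa>0$ is fixed and $\log N\le J\le N^{O(1)}$, then*
$$\mathcal R=N^{-1/2}\exp\Big\{(\kappa+o(1))\sqrt{\log N/\log\log N}\Big\}.$$

For fixed $\kappa$, the exponent first grows like $\kappa\sqrt J/2$ and then levels off. The resulting factor exceeds every power of $\log N$ and is smaller than every power of $N$. The lower bound uses binary outcomes, constant degree and a symmetric linking kernel, so it does not rely on hubs or directed links.

For intuition, take $J$ large. Outcomes may vary with an individual's imbalance, of which we see one noisy measurement. With suitably alternating signs, mildly imbalanced individuals can imitate the first $k$ moments of a strongly imbalanced group. This places an effect at exposures about $2\sqrt k$ standard deviations above the mean, which the policy produces about $e^{2\kappa\sqrt k}$ times more often than the experiment. The imitation needs coefficients of size about $(k/\kappa^2)^{k/2}$. Bounded outcomes allow them until they reach $\sqrt N$, which happens at $k\approx k^*$.

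### 3.2 Known network formation

**Proposition 3.2.** *Let Assumption 2.1 hold. If $Q$ is known and $\Pi$ is finite, there is a rule whose regret against every $\Lambda$-balanced policy is at most*
$$28\sqrt{(1+\Lambda^2)^J\log|\Pi|/n}.$$

Take $\Pi$ to be all treatment rules on $v$ covariate cells. Knowing $Q$ then gives regret $O(N^{-1/2})$ for fixed $\kappa$, at every degree. For fixed $\Lambda$, it lowers the base in the first corollary from $1+\Lambda$ to at most $1+\Lambda^2$. These gaps are therefore due to not knowing how the network forms.

### 3.3 The largest admissible degree

Let $I(\Lambda)=\frac{1+\Lambda}2\log(1+\Lambda)+\frac{1-\Lambda}2\log(1-\Lambda)$, which is at least $\Lambda^2/2$.

**Theorem 3.3.** *(i) If $\kappa^2\ge2$, then $\mathcal R\ge\frac1{140}\min\{1,N^{-1/2}e^{JI(\Lambda)/2}\}$.*

*(ii) If $N\to\infty$, $\log J=O(\log N)$ and $\limsup JI(\Lambda)/\log N<1$, then $\mathcal R\to0$.*

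For polynomially bounded degrees, consistency thus ends at $J\sim\log N/I(\Lambda)$. Part (i) also shows that the condition $\kappa^2=o(\log N)$ in Theorem 3.1 is necessary for a rate $N^{-1/2+o(1)}$.

## 4 Truncated welfare maximization

### 4.1 The estimator

For an individual of degree $l$, let $b(s)=2^{-l}\binom ls$. Let $K_0,\dots,K_l$ be the orthonormal Krawtchouk polynomials for $b$, defined in Appendix A, and put $K_j=0$ for $j>l$. Orthonormality gives
$$\frac{1\{s=s'\}}{b(s)}=\sum_{j=0}^lK_j(s)K_j(s').$$
The left-hand side is the weight that NEWM attaches to the neighbors' treatments. We keep its first $k$ terms, for an even $k\ge2$, and set
$$\psi_i(\pi)=2\cdot1\{D_i=\pi(X_i)\}\,Y_i\sum_{j<k}K_j(S_i)K_j(S_i(\pi))-2\sqrt k\,K_k(S_i(\pi)).$$
For $k>J$ this is the inverse probability score in Viviano's Equation (13). For smaller $k$, the last term ensures that $\mathbb E\psi_i(\pi)\le W(\pi)$ for *every* policy. This is why we need not know which policies are balanced.

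Let $x(s)=(2s-l)/\sqrt l$, with $x=0$ if $l=0$. Given $a,B>0$, put $\phi_i(\pi)=\psi_i(\pi)$ if both $|x(S_i)|$ and $|x(S_i(\pi))|$ are at most $a$, and $\phi_i(\pi)=-B$ otherwise. The estimated policy is
$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\Big\{\phi_i(\pi)-\frac3B\phi_i(\pi)^2\Big\}.\tag{1}$$
Each summand depends on $\pi$ only through $(\pi(X_i),S_i(\pi))$. The mixed-integer program in Viviano's Section 5 therefore solves (1) after a change of coefficients.

### 4.2 Regret guarantees

Define
$$h=v\log\big(eN(J+1)\big),\qquad V=\min\Big\{(1+\Lambda)^J,\ \max_{j\le\min\{k,J\}}e^{2\Lambda\sqrt{j(J-j)}}\Big\}.$$

**Theorem 4.1.** *Let Assumption 2.1 hold, let $k\ge2$ be even, and let $a\ge\max\{2,2\kappa\}$ and $B\ge8ke^{k+6a\sqrt k}$. For every $\Lambda$-balanced $\pi\in\Pi$,*
$$W(\pi)-\mathbb E[W(\hat\pi)]\le4\sqrt k\Big(\frac{e\kappa^2}k\Big)^{k/2}+\frac{36kV}B+\frac{6Bh}n+10Be^{-a^2/16}.$$

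The constants are chosen for the asymptotic analysis and are not tuned for small samples.

A sharper analysis of NEWM could not deliver the same rate. Call a rule *matching* if it uses $Y_i$ only when $S_i=S_i(\pi)$ for some $\pi\in\Pi$. NEWM with nuisance functions fixed in advance, as in Viviano's Theorem 4.2, is matching, with or without trimming.

**Proposition 4.2.** *For every $\Lambda\in(0,1]$, every matching rule has worst-case regret at least $\frac1{20}\min\{1,J^{1/4}N^{-1/2}\}$.*

For example, take $\kappa$ fixed and $J\ge N^2$ of polynomial size. Matching rules are then inconsistent, while (1) attains $N^{-1/2+o(1)}$.

## 5 Conclusions

With growing degree, a known propensity score and good overlap between exposure distributions do not secure root-$n$ regret. The remaining obstacle is that the policy's own distribution of exposures is unknown. We have determined the exponent of the resulting loss for fair-coin experiments on independent neighborhoods with bounded outcomes. The sharp rates for other assignment probabilities and for overlapping neighborhoods remain open, as does the exact exponent when $\kappa^2$ is proportional to $\log N$.

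## Appendix A  Notation and Definitions

Fix a degree $l$. For functions on $\{0,\dots,l\}$, write $\langle f,g\rangle=\sum_sb(s)f(s)g(s)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle|f|,1\rangle$. Let $\beta_j=\binom lj^{1/2}$. If $\zeta\in\{\pm1\}^l$ has $s$ positive entries, then
$$K_j(s)=\beta_j^{-1}\sum_{|A|=j}\ \prod_{i\in A}\zeta_i ,\qquad 0\le j\le l.$$
These functions form an orthonormal basis, and $K_j(l-s)=(-1)^jK_j(s)$. We call $f$ *odd* if $f(l-s)=-f(s)$.

The density of Binomial$(l,(1+\lambda)/2)$ with respect to $b$ is
$$\ell_\lambda(s)=(1+\lambda)^s(1-\lambda)^{l-s}=\sum_j\beta_j\lambda^jK_j(s).\tag{2}$$
Write $\mathbb E_\lambda$ for expectation under this law. Then $\mathbb E_\lambda K_j=\beta_j\lambda^j$ and $\langle\ell_\lambda,\ell_t\rangle=(1+\lambda t)^l$. The standardized count $x$ has mean $\mu=\lambda\sqrt l$. By Hoeffding's inequality, each of its tails at distance $y$ from $\mu$ has probability at most $e^{-y^2/2}$.

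Put $T=\log N$. Under the conditions of Theorem 3.1, the ratio $y=T/\kappa^2$ diverges and $k^*/\kappa^2=y/\log y$. Hence
$$k^*\to\infty,\qquad\kappa^2=o(k^*),\qquad k^*=o(T),\qquad H\le\kappa\sqrt{k^*}=o(k^*).\tag{3}$$
Moreover, for fixed $\alpha>0$,
$$(k/\kappa^2)^{k/2}=N^{\alpha/2+o(1)}\quad\text{whenever }k\sim\alpha k^*.\tag{4}$$

## Appendix B  Auxiliary Lemmas

**Lemma B.1.** *For $0\le j\le l$, $|\lambda|\le1$ and $k\ge1$:*

*(i) $\mathbb E_\lambda K_j^2\le\min\{(1+|\lambda|)^l,\ e^{2|\lambda|\sqrt{j(l-j)}}\}$;*

*(ii) $|K_j(s)|\le\exp\{j/2+\sqrt j\,|x(s)|\}$;*

*(iii) $\|\ell_\lambda-\sum_{j<k}\beta_j\lambda^jK_j\|_1\le2\sqrt k\,\beta_k|\lambda|^k$.*

*Proof.* (i) The product of the signs over two sets $A,A'$ has mean $\lambda^{|A\triangle A'|}$. Thus, for every $y>0$,
$$\mathbb E_\lambda K_j^2=\sum_i\binom ji\binom{l-j}i\lambda^{2i}\le(1+|\lambda|y)^j(1+|\lambda|/y)^{l-j}.$$
The sum equals one if $j\in\{0,l\}$. Otherwise take $y=1$ and $y=\sqrt{(l-j)/j}$.

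(ii) Let $j\ge1$. On the complex circle $|z|=\sqrt{j/l}$,
$$|\ell_z(s)|\le(1+|z|^2)^{l/2}(1+|z|)^{|2s-l|}\le e^{j/2+\sqrt j|x(s)|}.$$
Apply Cauchy's coefficient bound to (2), and use $\beta_j\ge(l/j)^{j/2}$.

(iii) We may assume $k\le l$ and $\lambda\ne0$. Put $d_j=\beta_j|\lambda|^j$. The ratios $d_j^2/d_{j-1}^2=\lambda^2(l-j+1)/j$ decrease in $j$.

If $d_k\ge d_{k-1}$, then $1=d_0\le\dots\le d_k$. The norm is at most $1+(\sum_{j<k}d_j^2)^{1/2}\le2\sqrt k\,d_k$.

Otherwise $\lambda^2(l-k+1)<k$, so the ratios for $j>k$ are at most $k/(k+1)$. The norm is then at most $(\sum_{j\ge k}d_j^2)^{1/2}\le\sqrt{k+1}\,d_k$. □

**Lemma B.2.** *Let $\mathcal F$ be a countable class of functions bounded by $B$ in absolute value, with at most $e^h$ restrictions to any $n$ points. Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$, and let $\hat f$ maximize $P_n(f-3f^2/B)$. Then, for every $f\in\mathcal F$,*
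$$\mathbb E[P\hat f]\ge P(f-3f^2/B)-6Bh/n .$$

*Proof.* Introduce an independent copy of the sample and fair signs $\zeta_i$, and write $f_i$ for the value of $f$ at observation $i$. For $\theta>0$ and either choice of sign, symmetrization gives
$$\mathbb E\sup_f\big\{\pm(P_n-P)f-\theta(P_n+P)f^2\big\}\le\frac2n\,\mathbb E\sup_f\sum_i(\zeta_if_i-\theta f_i^2)\le\frac h{\theta n}.\tag{5}$$
The last step follows from Jensen's inequality, since $\mathbb E_\zeta\exp\{2\theta\sum_i(\zeta_if_i-\theta f_i^2)\}\le1$ for each restriction. Because $f^4\le B^2f^2$,
$$(P_n-P)f-\tfrac3BP_nf^2\le\Big[(P_n-P)f-\tfrac1B(P_n+P)f^2\Big]+\tfrac3{2B}\Big[(P-P_n)f^2-\tfrac1{3B^2}(P_n+P)f^4\Big].$$
Apply (5) to $\mathcal F$ and to its squares. The expected supremum of the left-hand side is at most $5.5Bh/n$. Evaluating at $\hat f$ and using its optimality proves the claim. □

Suppose that scores depend on $\pi$ only through $(\pi(X_i),S_i(\pi))$. They are then determined by the values of $\pi$ at no more than $n(J+1)$ points. By Sauer's lemma, Lemma B.2 applies with the $h$ of Section 4.2.

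## Appendix C  Upper Bounds

Unless stated otherwise, we fix a policy $\pi$ and condition on $(Z_i,L_i)=(z,l)$. We drop the index $i$ and write
$$G=S(\pi),\quad\lambda=\lambda_\pi(z,l),\quad m(s)=\mathbb E[r(\pi(X),s,z,l,\varepsilon)\mid z,l],\quad w=\langle m,\ell_\lambda\rangle .$$
By Assumption 2.1, $D,S,G,\varepsilon$ are conditionally independent, and $W(\pi)$ is the average of $w$ over $(z,l)$.

### C.1 Proof of Theorem 4.1

We have $\mathbb E\psi=\langle m,\sum_{j<k}\beta_j\lambda^jK_j\rangle-2\sqrt k\,\beta_k\lambda^k$. Since $k$ is even, Lemma B.1(iii) gives
$$w-4\sqrt k\,\beta_k\lambda^k\le\mathbb E\psi\le w.\tag{6}$$
By orthonormality of the $K_j(S)$,
$$\mathbb E\psi^2\le4\sum_{j<k}\mathbb E_\lambda K_j^2+8k\,\mathbb E_\lambda K_k^2\le12k\max_{j\le k}\mathbb E_\lambda K_j^2.\tag{7}$$
Put $\xi=\max\{|x(S)|,|x(G)|\}$. Lemma B.1(ii) gives $|\psi|\le4ke^{k+2\sqrt k\xi}$. Hence $|\psi|\le B/2$ when $\xi\le3a$, and $|\phi|\le B$ always. If $|\mu|\le2a$, then (7) and Lemma B.1(i) give $\mathbb E\psi^2\le12ke^{4a\sqrt k}\le B^2/4$.

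*Arbitrary policies.* If $|\mu|>2a$, then $P(\xi\le a)\le e^{-a^2/2}<1/4$. So $\mathbb E\phi\le B/8-3B/4\le-1\le w$.

If $|\mu|\le2a$, then $\phi\le\psi+|\psi|1\{\xi>3a\}$ and $P(\xi>3a)\le4e^{-a^2/2}$. We apply (6) and the Cauchy–Schwarz inequality. In both cases,
$$\mathbb E\phi\le w+Be^{-a^2/4}.\tag{8}$$

*Balanced policies.* Now $|\mu|\le\kappa\le a/2$, so $\alpha=P(\xi>a)\le4e^{-a^2/8}$. Moreover,
$$\mathbb E\phi\ge\mathbb E\psi-\tfrac12B\sqrt\alpha-B\alpha,\qquad\mathbb E\phi^2\le12kV+B^2\alpha .$$
Since $\beta_k\lambda^k\le\kappa^k/\sqrt{k!}\le(e\kappa^2/k)^{k/2}$, (6) yields
$$\mathbb E\Big[\phi-\frac3B\phi^2\Big]\ge w-4\sqrt k\Big(\frac{e\kappa^2}k\Big)^{k/2}-\frac{36kV}B-9Be^{-a^2/16}.\tag{9}$$
Average (8) and (9) over $(z,l)$ and apply Lemma B.2. □

### C.2 Upper bound in Theorem 3.1

Fix $\eta>0$. Let $k$ be the smallest even integer above $(1+\eta)k^*$, and take $a=6\sqrt T$ and $B=\sqrt{kVn/h}$. By (3), $1\le V\le e^{2\kappa\sqrt k}=N^{o(1)}$, so $B=N^{1/2+o(1)}$. The conditions of Theorem 4.1 eventually hold, because $8ke^{k+6a\sqrt k}=N^{o(1)}$.

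The first term of that bound is $o(N^{-1/2})$ by (4), and the last is $o(N^{-1})$. The middle terms sum to $42\sqrt{kVh/n}=O(T)\sqrt{V/N}$.

If $J\le2k^*$, then $V\le(1+\Lambda)^J=e^{2H}$. If $J>2k^*$, then $\Lambda^2\le\kappa^2/k^*\to0$, and $j(J-j)\le k(J-k^*)$ for all $j\le k$. In both cases $V\le e^{2(1+\eta)H}$ eventually. Letting $\eta\downarrow0$ slowly completes the proof. □

### C.3 Proof of Proposition 3.2

Use the score $\psi=2\cdot1\{D=\pi(X)\}(1+Y)\ell_\lambda(S)\ge0$, which is computable when $Q$ is known. It has mean $1+w$. For balanced policies, $\mathbb E\psi^2\le8(1+\Lambda^2)^J$.

The clipped score $\phi=\min\{\psi,B\}$ satisfies $\psi-\psi^2/B\le\phi\le\psi$. Lemma B.2 bounds the regret by $32(1+\Lambda^2)^J/B+6B\log|\Pi|/n$. Minimize over $B$. □

### C.4 Proof of Theorem 3.3(ii)

Choose $\eta>0$ with $JI(\Lambda)\le(1-3\eta)T$ eventually. Split $\{0,\dots,l\}$ into cells of $\max\{1,\lceil\sqrt l/T\rceil\}$ consecutive integers, the last possibly shorter. Keep a cell $C$ if $b(C)\ge N^{\eta-1}$. If $G$ lies in a kept cell $C$, put
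$$\phi=2\cdot1\{D=\pi(X)\}(1+Y)\,1\{S\in C\}/b(C),$$
and otherwise put $\phi=0$. Then $0\le\phi\le4N^{1-\eta}$ and $\mathbb E\phi^2\le8N^{1-\eta}$. With $B=N^{1-\eta/2}$, both $3\mathbb E\phi^2/B$ and $6Bh/n$ vanish. By Lemma B.2, it suffices to show, uniformly, that $\mathbb E\phi\le1+w+o(1)$ for all policies and $\mathbb E\phi\ge1+w-o(1)$ for balanced ones.

By Hoeffding's inequality, kept cells eventually lie in $\{|x|\le2\sqrt T\}$. So $\mathbb E\phi=o(1)$ if $|\mu|>4\sqrt T$.

Let $|\mu|\le4\sqrt T$. Either all cells are singletons, or $\sqrt l>T$ and $|\lambda|\le4/\sqrt T$. In both cases $\log\ell_\lambda$ varies by $O(T^{-1/2})$ within a cell. Hence
$$\mathbb E\phi=\mathbb E\big[(1+m(G))\,1\{G\text{ is in a kept cell}\}\big]+o(1).$$
This proves the first requirement.

For a balanced policy, $|\mu|\le\sqrt{2T}$, so $P(|x(G)|>2\sqrt T)\to0$. Also, $\log\ell_\lambda(G)$ is a sum of $l$ i.i.d. terms with mean $I(|\lambda|)\le I(\Lambda)$ and variance $O(\lambda^2)$. Chebyshev's inequality gives $P(\ell_\lambda(G)>N^{1-2\eta})=O(1/T)$.

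Only $O(T^{3/2})$ cells meet $\{|x|\le2\sqrt T\}$. Thus $G$ falls in a discarded cell with probability at most $o(1)+O(T^{3/2})N^{1-2\eta}N^{\eta-1}=o(1)$. This proves the second requirement. □

## Appendix D  Lower Bounds

In this appendix every degree equals $J$. Let $M=\lfloor v/2\rfloor$, so that $NM\ge n/3$. Choose $2M$ points shattered by $\Pi$ and label them $(c,\tau)$, with a community $c\le M$ and a trait $\tau\in\{\pm1\}$. Put $\Delta_c(\pi)=\pi(c,+1)-\pi(c,-1)$. Here $G$ denotes the number of neighbors with trait $+1$.

We use the following form of Assouad's argument. Let $\omega$ be uniform on $\{\pm1\}^M$, and let the observations be i.i.d. with mass function $q_\omega$. Suppose that
$$\sum\frac{(q_\omega-q_{\omega'})^2}{q_\omega+q_{\omega'}}\le\frac1{4n}\quad\text{whenever }\omega,\omega'\text{ differ in one sign}.\tag{10}$$
The sum dominates $\sum(\sqrt{q_\omega}-\sqrt{q_{\omega'}})^2$, which is subadditive over independent observations and dominates squared total variation. The two samples are therefore within total variation $1/2$. Consequently $\mathbb E[\omega_c\Delta_c(\hat\pi)]\le1/2$ for every rule and every $c$.

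### D.1 From signed mixtures to networks

Put $\bar\ell=(\ell_\Lambda+\ell_{-\Lambda})/2$ and $\|f\|_*^2=\sum_sb(s)f(s)^2/\bar\ell(s)$, with $0/0=0$. Since $\bar\ell\ge(1-\Lambda^2)^{J/2}$,
$$\|f\|_*\le e^{\kappa^2/2}\|f\|\quad\text{if }\Lambda^2\le1/2.\tag{11}$$

**Lemma D.1.** *Let $\sigma$ be a finitely supported signed measure on $[-\Lambda,\Lambda]$ with $\sigma\{-\lambda\}=-\sigma\{\lambda\}$, and let $\|\sigma\|$ be its total absolute mass. Put $f=\int\ell_\lambda\,d\sigma(\lambda)$. If $\|f\|_*<\infty$ and $\langle f,g\rangle>0$, then*
$$\mathcal R\ge\frac{\langle f,g\rangle}{14\max\{\|\sigma\|\,\|g\|_\infty,\ \sqrt N\,\|f\|_*\|g\|\}}.$$

*Proof.* Let $1/\epsilon$ be seven times the maximum in the denominator. Define the symmetric probability measure
$$\nu=\tfrac14(\delta_\Lambda+\delta_{-\Lambda})+\frac{|\sigma|}{2\|\sigma\|}.$$
The density $\dot\sigma=d\sigma/d\nu$ satisfies $\dot\sigma(-\lambda)=-\dot\sigma(\lambda)$ and $|\dot\sigma|\le2\|\sigma\|$.

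*Construction.* Fix a large integer $\bar u$. Draw $\lambda_1,\dots,\lambda_{\bar u}$ i.i.d. from $\nu$, independently of $\omega$, and put $\lambda_{-u}=-\lambda_u$. Given these parameters, let $Z=(c,\tau,u)$ be uniform, with $X=(c,\tau)$ and $u\in\{\pm1,\dots,\pm\bar u\}$. Neighbors belong to the same community and are drawn from
$$Q(c,\tau',u'\mid c,\tau,u)=\frac{(1+\lambda_u\tau')(1+\lambda_{u'}\tau)}{4\bar u}.$$
This is a symmetric probability kernel. Let $Y\in\{\pm1\}$ have conditional mean $\epsilon\,\omega_c\,\dot\sigma(\lambda_u)\,g(S)$, which lies in $[-1,1]$. Assumption 2.1 holds.

*Welfare.* Put $\gamma=(2\bar u)^{-1}\sum_u\dot\sigma(\lambda_u)\langle\ell_{\lambda_u},g\rangle$. Treating only trait $+1$ in community $c$ gives mean outcome $\epsilon\omega_c\gamma$ there. Pairing $u$ with $-u$ shows that treating only trait $-1$ gives $-\epsilon\omega_c\gamma$, and that treating both traits or neither gives zero. So
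$$W(\pi)=\frac{\epsilon\gamma}M\sum_c\omega_c\Delta_c(\pi).$$
By shattering, some $\pi\in\Pi$ has $\Delta_c(\pi)=\omega_c$ for all $c$. Its imbalance is $\pm\lambda_u$, so it is $\Lambda$-balanced. The regret against it is $\epsilon\gamma M^{-1}\sum_c(1-\omega_c\Delta_c(\hat\pi))$. As $\bar u\to\infty$, $\gamma\to\langle f,g\rangle$ in $L^1$.

*Information.* Consider samples in which the $n(J+1)$ observed values of $|u|$ are distinct, and average the likelihood over the $\lambda_u$. Each factor $1+\lambda_{u'}\tau$ averages to one. What remains is the likelihood of i.i.d. observations whose density, relative to the uniform law on the finite observation space, is
$$\ell_\nu(G)+\epsilon\,\omega_c\,Yf(G)g(S),\qquad\ell_\nu=\int\ell_\lambda\,d\nu\ge\bar\ell/2 .$$
Under this i.i.d. model, the labels are distinct with probability tending to one as $\bar u\to\infty$. The two laws of the sample agree on that event, so their total variation distance vanishes.

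For the i.i.d. model, the sum in (10) is at most
$$\frac{4\epsilon^2\|f\|_*^2\|g\|^2}M\le\frac4{49NM}<\frac1{4n}.$$
The average regret of every rule is therefore at least $\epsilon\langle f,g\rangle/2-o(1)$, uniformly over rules. Let $\bar u\to\infty$. □

### D.2 Matching moments

**Lemma D.2.** *Let $k\ge\kappa^2$ be an integer, and let $p=\sum_{j\le\min\{k,J\}}p_jK_j$ be odd with $\|p\|=1$. There is a measure $\sigma$ as in Lemma D.1 such that $\int\ell_\lambda\,d\sigma=p+\rho$ and*
$$\|\sigma\|\le(2e)^{2k}(k/\kappa^2)^{k/2},\qquad\|\rho\|\le(2e^3)^k(\kappa^2/k)^{k/2}.$$
*Moreover, $\rho=0$ if $J\le2k$.*

*Proof.* Define a linear functional on polynomials of degree at most $2k$ by $\Phi(y^j)=p_j/(\beta_j\Lambda^j)$ for $j\le\min\{k,J\}$, and $\Phi(y^j)=0$ otherwise. It vanishes on even powers. Since $\beta_j\Lambda^j\ge(\kappa^2/j)^{j/2}$ for $1\le j\le J$, we have $|\Phi(y^j)|\le(k/\kappa^2)^{k/2}$.

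Let $A_i$ be the Lagrange basis polynomials for the nodes $y_i=-1+i/k$, $0\le i\le2k$. Give $\sigma$ mass $\Phi(A_i)$ at $\Lambda y_i$. Opposite nodes receive opposite masses, because $A_{2k-i}(y)=A_i(-y)$.

The absolute coefficients of $A_i$ sum to at most $(2k)^{2k}/(i!\,(2k-i)!)$. Summing over $i$ gives $(4k)^{2k}/(2k)!\le(2e)^{2k}$. This proves the bound on $\|\sigma\|$.

By interpolation, $\int\lambda^jd\sigma=\Lambda^j\Phi(y^j)$ for $j\le2k$. So by (2), $\rho$ contains only orders $j>2k$, and
$$\|\rho\|^2\le\|\sigma\|^2\sum_{j>2k}\frac{\kappa^{2j}}{j!}\le\|\sigma\|^2\Big(\frac{e\kappa^2}{2k}\Big)^{2k}.\qquad\square$$

### D.3 Lower bound in Theorem 3.1

Fix $\eta\in(0,1/3)$ and put $k=\lfloor(1-\eta)k^*\rfloor$. All statements below hold far enough along the sequence.

*Step 1.* We construct an odd $p$ of degree at most $k$ with
$$\|p\|=1,\qquad\|p\|_*\le2e^{-(1-3\eta)H}.\tag{12}$$

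If $J\le k$, take $p(s)=2^{(J-1)/2}(1\{s=J\}-1\{s=0\})$. Then $\|p\|_*^2=1/\bar\ell(J)\le2(1+\Lambda)^{-J}=2e^{-2H}$.

Suppose that $J>k$. Then $\Lambda^2\le\kappa^2/k\to0$, $j^*\ge k/2$ and $H\ge\kappa\sqrt k/4$. In particular $H\to\infty$ and $\kappa^2=o(H)$. Set
$$\theta=(1-2\eta)j^*/J,\qquad t=\sqrt{\theta/(1-\theta)},\qquad f_\pm=\ell_{\pm t}/(1+t^2)^{J/2}.$$
These are unit vectors with $\langle f_+,f_-\rangle=(1-2\theta)^J\to0$. Using $\bar\ell\ge\ell_{\pm\Lambda}/2$ and multiplying over the $J$ neighbors,
$$\|f_\pm\|_*^2\le2\left[\frac1{2(1+t^2)}\Big(\frac{(1+t)^2}{1+\Lambda}+\frac{(1-t)^2}{1-\Lambda}\Big)\right]^J=2\left[\frac{1-2\Lambda\sqrt{\theta(1-\theta)}}{1-\Lambda^2}\right]^J.$$
Since $\Lambda J\sqrt{\theta(1-\theta)}\ge(1-2\eta)H$, this is at most $2e^{2\kappa^2-2(1-2\eta)H}$.

By (2), the squared coefficients of $f_\pm$ in the basis $(K_j)$ are the Binomial$(J,\theta)$ probabilities. This law has mean at most $(1-2\eta)k^*$. By Bernstein's inequality, its mass above $k$ is at most $e^{-\eta^2k^*/2}$.

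Project the odd function $f_+-f_-$ on the orders at most $k$. The projection has norm tending to $\sqrt2$; let $p$ be its normalization. By (11),
$$\|p\|_*\le2\sqrt2\,e^{\kappa^2-(1-2\eta)H}+2e^{\kappa^2/2-\eta^2k^*/4}.$$
This implies (12), because $\kappa^2=o(H)$, $H\to\infty$ and $H=o(k^*)$.

*Step 2.* Apply Lemma D.2 and put $f=p+\rho$. By (3) and (4),
$$\|\sigma\|\le N^{(1-\eta)/2+o(1)},\qquad\|\rho\|\le N^{-(1-\eta)/2+o(1)}.$$
If $\rho\ne0$, then $J>2k$ and (11) applies. Hence $\|f\|_*\le3e^{-(1-3\eta)H}$ in all cases.

*Step 3.* Bonami's inequality states that a polynomial $p$ of degree at most $k$ in independent fair signs satisfies $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$ (O'Donnell, 2014, Chapter 9). Take $g=p\,1\{|p|\le2\cdot3^k\}$. Then $\|g\|\le1$ and
$$\langle p,g\rangle\ge1-\frac{\mathbb E_0\,p^4}{4\cdot9^k}\ge\frac34,$$
so $\langle f,g\rangle\ge1/2$. Finally, $\|\sigma\|\,\|g\|_\infty\le N^{(1-\eta)/2+o(1)}\le\sqrt Ne^{-H}$. Lemma D.1 gives
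$$\mathcal R\ge\tfrac1{84}\,N^{-1/2}e^{(1-3\eta)H}.$$
Since $\eta$ is arbitrary, the proof is complete. □

### D.4 Proof of Theorem 3.3(i)

Apply Lemma D.1 with $\sigma=\delta_\Lambda-\delta_{-\Lambda}$ and $g(s)=1\{s\ge J(1+\Lambda)/2\}$. Here $\|\sigma\|=2$, and $|f|\le2\bar\ell$ gives $\|f\|_*\le2$. Chernoff's bound gives $\|g\|^2\le e^{-JI(\Lambda)}$.

A Binomial$(J,q)$ variable with $q>1/J$ is at least its mean with probability above $1/4$ (Greenberg and Mohri, 2014). Since $J\ge\kappa^2\ge2$, we get $\langle\ell_\Lambda,g\rangle\ge1/4$. Hoeffding's inequality gives $\langle\ell_{-\Lambda},g\rangle\le e^{-2\kappa^2}\le e^{-4}$. Thus $\langle f,g\rangle\ge1/5$, and the bound follows. □

### D.5 Proof of Proposition 4.2

Let $X=(c,\tau)$ be uniform and $U$ constant. Draw neighbors from the same community with independent fair traits. Let $Y\in\{\pm1\}$ have conditional mean $\epsilon\,\omega_c\tau(2D-1)$, where $\epsilon=\frac1{10}\min\{1,J^{1/4}N^{-1/2}\}$. Then $W(\pi)=\epsilon M^{-1}\sum_c\omega_c\Delta_c(\pi)$, and the best policy has zero imbalance.

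A matching rule uses $Y$ only if $S\in\{0,G,J-G,J\}$. This event has probability at most $4\max_sb(s)\le4/\sqrt J$. Erase all other outcomes. For the resulting observations, the sum in (10) is at most $8\epsilon^2/(M\sqrt J)<1/(4n)$. The average regret is therefore at least $\epsilon/2$. □
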